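\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\newcommand{\Prob}{{\mathsf{P}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Exact speeds of convergence in Soshnikov's Theorem]{Exact Speeds of Convergence\\ in the Soshnikov Central Limit Theorem\\ for the Sine Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a non-constant real function $f\in\dot H_{1/2}(\R)$, let $d_f(R)$ be the Kolmogorov--Smirnov distance between the centred additive functional of the sine process given by $f(\,\cdot\,/R)$ and its Gaussian limit. We prove that $d_f(R)=O(R^{-\alpha})$ if and only if the variance converges at this speed. When the deficit of the variance satisfies a doubling condition, we find the asymptotics of $d_f(R)$, constant included. For $f'\in L_2$ the known bound $c/\log R$ is replaced by $o(1/R)$. If $f'$ lies in the Hardy space of the strip $|\im z|<\delta$, the known bound $c/R$ is replaced by $cR^{-2}e^{-4\pi\delta R}$, and the exponent is exact. If $f\in L_2$ is entire of exact exponential type $b$, then $\log d_f(R)\sim-2\pi b^{-1}R\log R$.
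\end{abstract}

\maketitle

Consider the sine process, that is, the determinantal point process on the line with correlation kernel $\sin\pi(x-y)/\pi(x-y)$. We write $\widehat g(\xi)=\int g(x)e^{-ix\xi}\,dx$ and $\|g\|_{\dot H_s}^2=\int|\xi|^{2s}|\widehat g(\xi)|^2\,d\xi$. The space $\dot H_{1/2}$ consists of the functions, taken modulo constants, for which
\begin{equation}\label{eq:sigma}
\sigma^2(g)=\frac1{4\pi^2}\iint\frac{|g(x)-g(y)|^2}{(x-y)^2}\,dxdy=\frac{\|g\|_{\dot H_{1/2}}^2}{4\pi^2}
\end{equation}
is finite. The class $\mathscr D$ of functions with $\widehat g\in C_c^\infty(\R\setminus\{0\})$ is dense in it. For $f\in\mathscr D$ the additive functional $S_f(X)=\sum_{x\in X}f(x)$ has mean zero, and
\[
\E|S_{f(\,\cdot\,/R)}|^2=\frac1{4\pi^2}\int\min(|\xi|,2\pi R)\,|\widehat f(\xi)|^2\,d\xi .
\]
The centred functional $\overline S_f$ is therefore defined, by continuity, for all $f\in\dot H_{1/2}$. Let $f_+$ and $f_-$ be the parts of $f$ with positive and negative frequencies, and let $\mathring f=f_--f_+$. For real non-constant $f$ we study the Kolmogorov--Smirnov distance, that is, the uniform distance between distribution functions,
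\[
d_f(R)=d_{KS}\bigl(\overline S_{f(\,\cdot\,/R)},\mathcal N(0,\sigma^2(f))\bigr).
\]
The convergence $d_f(R)\to0$ for sufficiently regular $f$ is the Central Limit Theorem of A.~Soshnikov~\cite{Soshnikov}. Its speed was estimated by A.~Bufetov.

\begin{Theorem}[\cite{Bufetov-excess,Bufetov-speed}]\label{thm:known}
Let $f\in\dot H_{1/2}\cap\dot H_1$ be real and non-constant, with $\mathring f\in L_\infty$. Then $d_f(R)\le c(f)/\log R$ for $R>1$. If, moreover, $\mathring f$ is bounded and holomorphic in a strip $|\im z|<\delta$ and its derivative lies in the Hardy space $H^2$ of the strip, then $d_f(R)\le c(f)/R$.
\end{Theorem}

We determine the true speeds. Introduce the probability measure $d\mu(\xi)=|\xi||\widehat f(\xi)|^2d\xi/\|f\|^2_{\dot H_{1/2}}$, the relative deficit of the variance
\[
\rho(R)=1-\frac{\E|\overline S_{f(\,\cdot\,/R)}|^2}{\sigma^2(f)}=\int\Bigl(1-\frac{2\pi R}{|\xi|}\Bigr)_+d\mu(\xi),
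\]
and its regularizations
\[
\eps_k(R)=\int\min\Bigl(1,\frac{|\xi|}{2\pi R}\Bigr)^k d\mu(\xi),\qquad k=1,2,\dots
\]
We have $\rho\le\eps_k\le\eps_1\to0$ as $R\to\infty$. Choose $M\ge1$ and $\psi\in\dot H_{1/2}$ such that
\begin{equation}\label{eq:M}
\|\psi\|_{L_\infty}\le M\sigma(f),\qquad \sigma(\psi-\mathring f)<\sigma(f)/2 .
\end{equation}
This is always possible, since $\mathscr D$ is dense. If $\mathring f$ is bounded, one can take $M=1+\|\mathring f\|_{L_\infty}/\sigma(f)$.

\begin{Theorem}\label{thm:main}
Let $f\in\dot H_{1/2}$ be real and non-constant. For every integer $k\ge1$ we have
\begin{equation}\label{eq:main}
d_f(R)=\frac{\rho(R)}{2\sqrt{2\pi e}}+o(\eps_k(R)),\qquad R\to\infty .
\end{equation}
Moreover, $d_f(R)\le C(k,M)\,\eps_k(R)$ for all $R>0$.
\end{Theorem}

\begin{Corollary}\label{cor:main}
Let $f\in\dot H_{1/2}$ be real and non-constant.
\begin{enumerate}
\item If $f\in\dot H_s$, $s>1/2$, then $d_f(R)=o(R^{1-2s})$, and for all $R>0$
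\[
d_f(R)\le C(s,M)\,\frac{\|f\|^2_{\dot H_s}}{\|f\|^2_{\dot H_{1/2}}}\,R^{1-2s}.
\]
\item For each $\alpha>0$ the following three conditions are equivalent:
\[
d_f(R)=O(R^{-\alpha}),\qquad \rho(R)=O(R^{-\alpha}),\qquad \mu\{|\xi|>R\}=O(R^{-\alpha}).
\]
\item If $\rho(R)\le C\rho(2R)$ for all $R>0$, then $d_f(R)\sim\rho(R)/(2\sqrt{2\pi e})$.
\end{enumerate}
\end{Corollary}

In particular, $c/\log R$ in Theorem~\ref{thm:known} can be replaced by $c/R$, with a constant that depends, as in \cite{Bufetov-speed}, only on $\|f\|_{\dot H_{1/2}}$, $\|f\|_{\dot H_1}$ and $\|\mathring f\|_{L_\infty}$. The exponent $1-2s$ is optimal: the function with $\widehat f(\xi)=|\xi|^{-s-1/2}\chi_{\{|\xi|>2\}}/\log|\xi|$ lies in $\dot H_s$, and the third claim gives $d_f(R)\asymp R^{1-2s}/\log^2R$. For $f(x)=e^{-|x|}$ the same claim gives $d_f(R)\sim(24\pi^2\sqrt{2\pi e}\,R^2)^{-1}$.

For holomorphic functions the speed is exponential. By the Paley--Wiener theorem, $f'$ lies in the Hardy space of the strip $|\im z|<\delta$ if and only if
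\begin{equation}\label{eq:strip}
\int\xi^2e^{2\delta|\xi|}|\widehat f(\xi)|^2\,d\xi<\infty .
\end{equation}
This condition follows from the assumptions of the second part of Theorem~\ref{thm:known}. Let $\delta_f\in[0,\infty]$ be the supremum of those $\delta>0$ for which \eqref{eq:strip} holds, with $\delta_f=0$ if there are none.

\begin{Theorem}\label{thm:strip}
Let $f\in\dot H_{1/2}$ be real and non-constant. If \eqref{eq:strip} holds for some $\delta>0$, then $d_f(R)\le c(f,\delta)R^{-2}e^{-4\pi\delta R}$ for $R>1$. In all cases
\[
\limsup_{R\to\infty}\frac{\log d_f(R)}R=-4\pi\delta_f .
\]
\end{Theorem}

\begin{Theorem}\label{thm:entire}
Let $f\in L_2(\R)$ be real and non-zero, let $\widehat f$ have compact support, and let $b$ be the largest point of the support. Then
\[
\lim_{R\to\infty}\frac{\log d_f(R)}{R\log R}=-\frac{2\pi}b .
\]
\end{Theorem}

As in \cite{Bufetov-speed}, we combine the Esseen inequality with the continuous Borodin--Okounkov--Geronimo--Case formula \cite{BorodinOkounkov,GeronimoCase,BasorChen,Bufetov-FAA}. In its usual form, the formula expresses the characteristic function at a point $t$ through the symbols $e^{\pm it\mathring f}$. Their exponential growth in $t$ causes the logarithm in Theorem~\ref{thm:known}. We use a form that involves only the unimodular symbol $e^{itf}$ and deduce from it the inequality \eqref{eq:key} below, which is our main tool. Deriving the formula from Jacobi's theorem on complementary minors is a known idea, see \cite{BasorWidom,BottcherWidom}.

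Throughout, $L=2\pi R$ and $S=\overline S_{f(\,\cdot\,/R)}$. Let $Q_-,P,Q_+$ be the projections in $L_2(\R)$ onto the frequencies $\xi<-L/2$, $|\xi|\le L/2$, $\xi>L/2$, and let $Q=Q_-+Q_+$. Functions are identified with multiplication operators, and a compression such as $PgP$ acts on the range of its projection. Set
\[
v_L(g)=\frac1{4\pi^2}\int\min(|\xi|,L)|\widehat g(\xi)|^2d\xi,\qquad \Delta_L(g)=\sigma^2(g)-v_L(g).
\]
On the Fourier side, multiplication by $g$ has kernel $\widehat g(\xi-\eta)/2\pi$. Hence
\begin{equation}\label{eq:HS}
\begin{gathered}
\|QgP\|_{HS}^2=v_L(g),\qquad \sum_\pm\|(1-Q_\pm)gQ_\pm\|^2_{HS}=\sigma^2(g),\\
\|Q_\pm gQ_\mp\|^2_{HS}=\frac1{4\pi^2}\int(\pm\xi-L)_+|\widehat g(\xi)|^2d\xi,\qquad \sum_\pm\|Q_\pm gQ_\mp\|^2_{HS}=\Delta_L(g).
\end{gathered}
\end{equation}
These blocks are thus defined for every $g\in\dot H_{1/2}$. For real $f$ and $t\in\R$ put
\[
\varphi(t)=\E e^{-itS},\qquad u_t=e^{itf},\qquad D_\pm=Q_\pm u_tQ_\pm,\qquad N_\pm=Q_\pm u_tQ_\mp .
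\]
By \eqref{eq:sigma}, $u_t\in\dot H_{1/2}$. We choose $\mathring f$ purely imaginary.

\begin{Proposition}\label{prop:det}
Let $f\in\dot H_{1/2}$ be real, let $\sigma=\sigma(f)$ and $t\in\R$. Then $D_\pm$ are invertible, $\|D_\pm^{-1}\|\le e^{\sigma^2t^2/4}$, and
\begin{gather}
\varphi(t)=e^{-\sigma^2t^2/2}\det(1-K),\qquad K=D_+^{-1}N_+D_-^{-1}N_-,\label{eq:BO}\\
|\varphi(t)|^2=\det\bigl((Pu_tP)^*(Pu_tP)\bigr),\label{eq:modulus}\\
\bigl|\varphi(t)-e^{-\sigma^2t^2/2}\bigr|\le\frac e2\,\Delta_L(u_t)\,e^{-v_L(u_t)/2}.\label{eq:key}
\end{gather}
For real $\lambda$ we also have
\begin{equation}\label{eq:Laplace}
\E e^{-\lambda S}\le\exp\bigl(\sigma^2\lambda^2/2-\|\Gamma(\lambda)\|_{HS}^2\bigr),\qquad \Gamma(\lambda)=Q_+e^{-\lambda\mathring f}Q_- .
\end{equation}
\end{Proposition}

\begin{proof}
First let $f\in\mathscr D$. For $\lambda\in\mathbb C$ define $D_\pm,N_\pm,K$ with $u=e^{\lambda f}$ in place of $u_t$. Put
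\[
D=D_++D_-,\quad N=N_++N_-,\quad U=QuQ=D+N,\quad W=Pu^{-1}P,
\]
and $B=Q_+fQ_++Q_-fQ_-$. For a Schwartz function $g$ the operators $Pg$ and $[Q_\pm,g]$ are of trace class. The process rescaled by $1/R$ has kernel $P$, so $\E e^{-\lambda S}=\det W$.

We claim that $\det W=\det(e^{-\lambda B}U)$. The derivative
\[
\frac d{d\lambda}\bigl(e^{-\lambda B}U\bigr)=e^{-\lambda B}\bigl((QfQ-B)U+QfPuQ\bigr)
\]
is of trace class, so both determinants are entire functions equal to $1$ at the origin. The off-diagonal operator $QfQ-B$ has trace zero. For small $\lambda$, the logarithmic derivative of $\det(e^{-\lambda B}U)$ is therefore $\tr(U^{-1}QfPuQ)$. Since $\tr PfP=R\int f=0$, that of $\det W$ is $-\tr(W^{-1}Pu^{-1}QfP)$. The two agree, because $Pu^{-1}uQ=0$ gives $W^{-1}Pu^{-1}Q=-PuQU^{-1}$. The claim follows.

Multiplication by $f_\pm$ preserves the range of $Q_\pm$. With $X_\pm=Q_\pm f_\pm Q_\pm$ we thus have
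\[
D_\pm=e^{\lambda X_\pm^*}e^{\lambda X_\pm},\qquad [X_\pm^*,X_\pm]=Q_\pm f(1-Q_\pm)fQ_\pm,
\]
and the commutator has trace $\sigma^2/2$. By a theorem of T.~Ehrhardt~\cite{Ehrhardt}, if $X,Y$ are bounded and $[X,Y]$ is of trace class, then so is $e^Xe^Ye^{-X-Y}-1$, and $\det(e^Xe^Ye^{-X-Y})=e^{\tr[X,Y]/2}$. So each of the two blocks of $e^{-\lambda B}D$ has determinant $e^{\sigma^2\lambda^2/4}$. Consequently
\[
F(z):=\det\bigl(e^{-\lambda B}(D+zN)\bigr)=e^{\sigma^2\lambda^2/2}\det(1-z^2K),\qquad F(1)=\E e^{-\lambda S}.
\]

Take $\lambda=it$. We have proved \eqref{eq:BO}, and \eqref{eq:modulus} follows from $W=(Pu_tP)^*$. The operator $e^{-itB}$ is unitary, so the singular values of the contraction $D_\pm$ have product $e^{-\sigma^2t^2/4}$. This gives the bound on $D_\pm^{-1}$. Next, $x\le e^{x-1}$ and $\tr D^*N=0$ give, for all $z\in\mathbb C$,
\[
|F(z)|^2\le\exp\tr\bigl((D+zN)^*(D+zN)-1\bigr)=\exp\bigl(-\sigma^2(u_t)+|z|^2\Delta_L(u_t)\bigr),
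\]
where we used \eqref{eq:HS} and $|u_t|=1$. Put $r=\Delta_L(u_t)/2$. By the Cauchy inequality, the coefficient of $z^{2j}$, $j\ge1$, in the even function $F$ has modulus at most
\[
e^{-\sigma^2(u_t)/2}\Bigl(\frac{er}j\Bigr)^j\le e^{-\sigma^2(u_t)/2}\frac{e\,r^j}{(j-1)!}.
\]
Summing over $j$, we obtain $|F(1)-F(0)|\le er\,e^{r-\sigma^2(u_t)/2}$, which is \eqref{eq:key}.

Take $\lambda\in\R$. The factorization of $D_\pm$ gives $D_\pm^{-1}N_\pm=e^{-\lambda f_\pm}Q_\pm e^{\lambda f_\pm}Q_\mp$, whence $e^{\lambda f_+}Ke^{-\lambda f_+}=\Gamma(\lambda)\Gamma(\lambda)^*$ on the range of $Q_+$. This is the usual form of the formula. Since $\Gamma(\lambda)$ is a contraction, \eqref{eq:Laplace} follows.

For general $f$ take real $f_n\in\mathscr D$ with $\sigma(f_n-f)\to0$. None of the assertions changes when a constant is added to $f_n$. By \eqref{eq:sigma}, after adding constants and passing to a subsequence, $f_n\to f$ almost everywhere. The difference quotients of $e^{itf_n}$ are dominated by those of $tf_n$, which converge in $L_2(\R^2)$. Hence $\sigma(e^{itf_n}-u_t)\to0$, and the blocks in \eqref{eq:HS} converge in the Hilbert--Schmidt norm. The operators $Q_\pm e^{itf_n}Q_\pm$ and their adjoints converge strongly and are uniformly bounded below. So $D_\pm$ are invertible, the inverses converge strongly, and the operators $K$ converge in the trace norm. Thus \eqref{eq:BO}--\eqref{eq:key} and the bound on $D^{-1}_\pm$ pass to the limit. For \eqref{eq:Laplace}, apply the same argument to the real function $i\mathring f$ and use Fatou's lemma.
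\end{proof}

From now on $f$ is real and normalized by $\sigma(f)=1$, so that $\Delta_L(f)=\rho$. We use the Esseen inequality \cite[Section XVI.3]{Feller} in the following form: for $T>0$ and $1/2\le v\le1$,
\begin{equation}\label{eq:Esseen}
d_{KS}(S,\mathcal N(0,v))\le\frac1\pi\int_{-T}^T\bigl|\varphi(t)-e^{-vt^2/2}\bigr|\frac{dt}{|t|}+\frac5T .
\end{equation}
To apply \eqref{eq:key} we need an upper bound for $\Delta_L(u_t)$ and a lower bound for $v_L(u_t)$. Put $Y_\pm=Q_\pm fQ_\mp$. Then $Y_-=Y_+^*$ and $\|Y_\pm\|_{HS}^2=\rho/2$.

\begin{Proposition}\label{prop:upper}
For all $R>0$, $t\in\R$ and $k\ge1$,
\begin{equation}\label{eq:linear}
\|\overline{u_t}N_\pm-itY_\pm\|_{HS}^2\le C_k\,t^2(1+|t|)^{2k}\,\eps_k\,\eps_1^{1/(4k+2)} .
\end{equation}
In particular, $\Delta_L(u_t)\le C_k\,t^2(1+|t|)^{2k}\eps_k$.
\end{Proposition}

\begin{proof}
Let $\theta=\eps_1^{1/(4k+2)}\le1$ and write $f=g+h$, where $h\in L_2$, $\widehat h=\widehat f\chi_{\{|\xi|>\theta L\}}$. With $n=k+1$, the Plancherel formula and the Cauchy--Schwarz inequality give
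\begin{equation}\label{eq:gh}
\begin{gathered}
\sigma^2(h)\le\theta^{-k}\eps_k,\qquad L\|h\|_{L_2}^2\le2\pi\theta^{-k-1}\eps_k,\\
\|g'\|_{L_\infty}\le L\sqrt{2\eps_1},\qquad L^{1-2n}\|g^{(n)}\|_{L_2}^2\le2\pi\theta\eps_k .
\end{gathered}
\end{equation}
For $w\in\dot H_{1/2}$ we have $Q_\pm wQ_\mp=[Q_\pm,w]Q_\mp$. The commutator has kernel $q_\pm(x-y)(w(y)-w(x))$, where $|q_\pm(s)|=1/(2\pi|s|)$. Put $G=t(g(y)-g(x))$ and $H=t(h(y)-h(x))$. We have $Y_\pm=Q_\pm hQ_\mp$ and
\[
\bigl|(e^{i(G+H)}-1)-(e^{iG}-1)-iH\bigr|\le H^2/2+|H|\min(2,|G|).
\]
Hence the left-hand side of \eqref{eq:linear} is at most a constant times
\begin{equation}\label{eq:three}
\Delta_L(e^{itg})+\iint\frac{H^4}{(x-y)^2}\,dxdy+\iint\frac{H^2\min(2,|G|)^2}{(x-y)^2}\,dxdy .
\end{equation}

We use the Sobolev inequality $\|w\|_{L_p}\le C_p\|w\|_{\dot H_{1/2-1/p}}$, $2\le p<\infty$. Together with the H\"older inequality on the Fourier side and $\sigma(g)\le1$, it gives $\|g^{(j)}\|_{L_{2n/j}}\le C\|g^{(n)}\|_{L_2}^{j/n}$ for $1\le j\le n$. The $n$-th derivative of $e^{itg}$ is a linear combination of the products $t^me^{itg}g^{(j_1)}\cdots g^{(j_m)}$ with $j_i\ge1$ and $\sum j_i=n$. The first term in \eqref{eq:three} is therefore at most
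\[
L^{1-2n}\|(e^{itg})^{(n)}\|^2_{L_2}\le Ct^2(1+|t|)^{2k}\theta\eps_k .
\]
Next,
\[
\|h(\,\cdot+s)-h\|_{L_4}^2\le C\int|\xi|^{1/2}\min(1,s^2\xi^2)|\widehat h(\xi)|^2d\xi .
\]
Take norms in $L_2(ds/s^2)$ and use the Minkowski inequality. This bounds the second term by $Ct^4\sigma^4(h)\le Ct^4\theta^{-2k}\eps_k^2$. Finally, $|G|\le|t|\,\|g'\|_{L_\infty}|x-y|$, so the third term is at most
\[
C|t|^3\|g'\|_{L_\infty}\|h\|^2_{L_2}\le C|t|^3\theta^{-2k}\sqrt{\eps_1}\,\eps_k .
\]
Since $\eps_k\le\sqrt{\eps_1}=\theta^{2k+1}$, this proves \eqref{eq:linear}. The last claim follows from \eqref{eq:HS} and $\rho\le\eps_k$.
\end{proof}

\begin{Proposition}\label{prop:lower}
For every $A\ge1$ there is $c=c(k,M,A)>0$ such that, whenever $\eps_k\le1/4$,
\[
v_L(u_t)\ge c|t|^{1/k}\qquad\text{for }1\le|t|\le A/\eps_k .
\]
\end{Proposition}

\begin{proof}
We may assume that $t>0$. We may also assume that $\psi$ in \eqref{eq:M} has compact support. Indeed, take compactly supported logarithmic cut-offs $0\le\chi_j\le1$ with $\chi_j\to1$ pointwise and $\sigma(\chi_j)\to0$. Then $\sigma(\chi_j\psi-\psi)\to0$ by \eqref{eq:sigma} and dominated convergence.

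For $\ell\ge L$ write $f=g+h$, where $h\in L_2$, $\widehat h=\widehat f\chi_{\{|\xi|>\ell\}}$, and put $w=e^{itg}$. We bound $\sigma(w)$ from below by a duality argument familiar from the theory of circle-valued maps, cf.~\cite{BBM}. Replacing $\psi$ by $\mathring f$ on the Fourier side gives $|\int g'\psi\,dx|/2\pi\ge\sigma^2(g)-1/2\ge1/4$. Hence, by the Plancherel formula and \eqref{eq:sigma},
\[
\frac t4\le\frac1{2\pi}\Bigl|\int w'\,\overline w\psi\,dx\Bigr|\le\sigma(w)\,\sigma(\overline w\psi)\le\sigma(w)\Bigl(M\sigma(w)+\frac32\Bigr).
\]
As $t\ge1$, it follows that $\sigma^2(w)\ge9c_1t$ with $c_1=1/(1296M)$.

Put $\tau(\ell)=\int\min(|\xi|/\ell,\ell/|\xi|)\,d\mu$. Then
\[
\Delta_\ell(w)\le\frac{\|w'\|_{L_2}^2}{2\pi\ell}\le t^2\tau(\ell),\qquad
v_\ell(u_t-w)\le\frac{\ell\,\|th\|_{L_2}^2}{2\pi}\le t^2\tau(\ell).
\]
Since $\sqrt{v_\ell}$ is a seminorm, the inequality $t\tau(\ell)\le c_1$ implies $v_\ell(u_t)\ge c_1t$.

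It remains to choose $\ell$. Let $\ell_0=L\max(1,2t\eps_1/c_1)$. For $\ell\ge\ell_0$ the frequencies $|\xi|\le L$ contribute at most $L\eps_1/\ell\le c_1/(2t)$ to $\tau(\ell)$. The contribution of the other frequencies, integrated over $(0,\infty)$ against $d\ell/\ell$, equals $2\mu\{|\xi|>L\}\le2\eps_k\le2A/t$. This contribution is therefore at most $c_1/(2t)$ for some $\ell\in[\ell_0,e^{4A/c_1}\ell_0]$. For this $\ell$,
\[
v_L(u_t)\ge\frac L\ell\,v_\ell(u_t)\ge c_1e^{-4A/c_1}\min\Bigl(t,\frac{c_1}{2\eps_1}\Bigr).
\]
The H\"older inequality gives $\eps_1\le\eps_k^{1/k}\le(A/t)^{1/k}$, and the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\eps_k\le1/4$. By \eqref{eq:key} and Propositions~\ref{prop:upper} and~\ref{prop:lower},
\begin{equation}\label{eq:dominate}
\bigl|\varphi(t)-e^{-t^2/2}\bigr|\le C\eps_k\,t^2(1+|t|)^{2k}e^{-c|t|^{1/k}},\qquad|t|\le A/\eps_k,
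\end{equation}
with $C,c>0$ depending only on $k,M,A$. Taking $A=1$ and $T=1/\eps_k$ in \eqref{eq:Esseen}, we get $d_f(R)\le C(k,M)\eps_k$.

To prove \eqref{eq:main}, fix $t$ and let $R\to\infty$. We first show that
\begin{equation}\label{eq:DN}
\|D_\pm^{-1}N_\pm-itY_\pm\|_{HS}=o(\sqrt{\eps_k}).
\end{equation}
Since $D_\pm^*N_\pm=Q_\pm\overline{u_t}N_\pm$, the bound \eqref{eq:linear} gives \eqref{eq:DN} with $D_\pm^*$ in place of $D_\pm^{-1}$. The difference $Z_\pm=D_\pm^{-1}-D_\pm^*=(1-D_\pm^*D_\pm)D_\pm^{-1}$ is compact by \eqref{eq:HS}. After conjugation by $e^{\pm iLx/2}$ it does not depend on $L$. Let $E_\pm$ project onto the frequencies $L/2<\pm\xi<L/2+r$. By compactness, $\|Z_\pm(Q_\pm-E_\pm)\|\to0$ as $r\to\infty$, uniformly in $L$. Proposition~\ref{prop:upper} gives $\|N_\pm\|^2_{HS}=O(\eps_k)$. Since $\eps_k(R/2)\le2^k\eps_k(R)$, for fixed $r$ it also gives
\[
\|E_\pm N_\pm\|_{HS}^2\le\frac r{4\pi^2}\int_{|\xi|>L}|\widehat{u_t}(\xi)|^2d\xi\le\frac{2r}L\Delta_{L/2}(u_t)=o(\eps_k).
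\]
Thus $\|Z_\pm N_\pm\|_{HS}=o(\sqrt{\eps_k})$, and \eqref{eq:DN} follows.

Consequently $K$ has trace norm $O(\eps_k)$, and $\tr K=-t^2\rho/2+o(\eps_k)$. By \eqref{eq:BO}, for every fixed $t$,
\[
\varphi(t)=e^{-t^2/2}\bigl(1+t^2\rho/2\bigr)+o(\eps_k)=e^{-(1-\rho)t^2/2}+o(\eps_k).
\]
Apply \eqref{eq:Esseen} with $v=1-\rho$ and $T=A/\eps_k$. By \eqref{eq:dominate}, the bound $|e^{-(1-\rho)t^2/2}-e^{-t^2/2}|\le\eps_kt^2e^{-t^2/4}$ and dominated convergence, the integral is $o(\eps_k)$. Since $A$ is arbitrary,
\[
d_{KS}(S,\mathcal N(0,1-\rho))=o(\eps_k).
\]
The function $xe^{-x^2/2}/\sqrt{2\pi}$ has maximum $1/\sqrt{2\pi e}$. So the distance between $\mathcal N(0,1-\rho)$ and $\mathcal N(0,1)$ is $\rho/(2\sqrt{2\pi e})+O(\rho^2)$, and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For $k>2s-1$ the function $R^{2s-1}\min(1,|\xi|/L)^k$ is at most $|\xi|^{2s-1}$ and tends to zero as $R\to\infty$. This gives the first claim. For the other two, we integrate over $r$ at fixed $\xi$ to obtain
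\begin{equation}\label{eq:average}
\eps_k(R)\le k(k+1)\int_0^1r^{k-1}\rho(rR)\,dr .
\end{equation}
The doubling condition gives $\rho(rR)\le Cr^{-p}\rho(R)$ for some $p$ and all $r\le1$. Thus $\eps_k=O(\rho)$ for $k>p$, and the third claim follows from \eqref{eq:main}.

Let $k>\alpha$ and $V(R)=\sup_{0<r\le R}r^\alpha\rho(r)<\infty$. By \eqref{eq:average}, $R^\alpha\eps_k(R)\le CV(R)$. So $\rho(R)=O(R^{-\alpha})$ implies $d_f(R)=O(R^{-\alpha})$. Conversely, if $d_f(R)=O(R^{-\alpha})$, then \eqref{eq:main} gives $r^\alpha\rho(r)\le C+V(r)/2$ for all $r$ larger than some $r_0$. Hence $V(R)\le V(r_0)+C+V(R)/2$, and $V$ is bounded. Finally, $\frac12\mu\{|\xi|>2L\}\le\rho(R)\le\mu\{|\xi|>L\}$.
\end{proof}

For holomorphic functions we need a faster decay of $\varphi$. We obtain it by exhibiting many small singular values of $Pu_tP$.

\begin{Proposition}\label{prop:decay}
If \eqref{eq:strip} holds for some $\delta>0$, then there are $C>0$ and $c_0\in(0,1/2]$, depending only on $f$ and $\delta$, such that $|\varphi(t)|\le C\exp(-c_0\min(|t|,L)^2)$ for all $t\in\R$ and $R>0$.
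\end{Proposition}

\begin{proof}
In the strip $|\im z|\le\delta/2$ the function $f'$ is bounded, and $|f''|\le\Lambda$ for some $\Lambda$. The function $|\varphi|$ is even and does not change when $f$ is translated or replaced by $-f$. So we assume that $t>0$ and $f'(0)\ge2\kappa$, where $0<\kappa\le1/2$. Fix $y_0\in(0,\delta/2]$ with $y_0(1+\Lambda+4\Lambda^2)\le\kappa/2$. Put
\[
m=\min(t,L),\qquad\omega=L/2-\kappa m\ge0,\qquad n=\lfloor\kappa y_0m/20\rfloor .
\]
It suffices to treat large $m$. Consider the $n$-dimensional space of functions
\[
w(x)=p(\sqrt m\,x)\,e^{-mx^2/4+i\omega x},
\]
where $p$ is a polynomial of degree less than $n$. Let $p$ have norm one with respect to the standard Gaussian measure, so that $\|w\|^2_{L_2}=\sqrt{2\pi/m}$. Apply the Cauchy inequality to the generating function $e^{zs-s^2/2}$ on the circle $|s|=\sqrt n$. It shows that the orthonormal Hermite polynomials of degree less than $n$ are bounded by $e^{n/2+\sqrt n|z|}$. Thus $|p(z)|\le e^{n+\sqrt n|z|}\le e^{5n+|z|^2/16}$, and
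\[
|w(x+iy)|\le\exp\bigl(5n-3mx^2/16+my^2-\omega y\bigr).
\]
A shift by $iy$ multiplies the Fourier transform by $e^{-y\xi}$. Therefore, in the norm of $L_2$,
\[
\|Q_\pm w\|\le e^{-y_0L/2}\|w(\,\cdot\mp iy_0)\|\le Ce^{5n-\kappa y_0m/2}\|w\| .
\]
Now take $y=y_0m/t\le y_0$. We have $\im f(x+iy)\ge y(2\kappa-\Lambda|x|-\Lambda y_0)$ and $\Lambda y_0|x|\le x^2/16+4\Lambda^2y_0^2$. Hence
\[
e^{yL/2}|(u_tw)(x+iy)|\le\exp\bigl(5n-\kappa y_0m+(1+\Lambda+4\Lambda^2)y_0^2m-mx^2/8\bigr),
\]
and so
\[
\|Pu_tw\|\le e^{yL/2}\|(u_tw)(\,\cdot+iy)\|\le Ce^{5n-\kappa y_0m/2}\|w\| .
\]
Since $5n\le\kappa y_0m/4$, for large $m$ the functions $Pw$ form an $n$-dimensional space on which $Pu_tP$ has norm at most $e^{-\kappa y_0m/5}$. By the minimax principle, the positive contraction in \eqref{eq:modulus} has $n$ eigenvalues not exceeding $e^{-2\kappa y_0m/5}$. Thus $|\varphi(t)|\le e^{-n\kappa y_0m/5}$.
\end{proof}

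\begin{proof}[Proof of Theorem~\ref{thm:strip}]
We first improve the bound on $D_\pm^{-1}$. If $f=g+h$ with real $g\in\mathscr D$, then
\[
D_\pm=(Q_\pm e^{itg_\mp}Q_\pm)(Q_\pm e^{ith}Q_\pm)(Q_\pm e^{itg_\pm}Q_\pm).
\]
Proposition~\ref{prop:det}, applied to $h$, gives $\|D_\pm^{-1}\|\le\exp(2|t|\|g_+\|_{L_\infty}+\sigma^2(h)t^2/4)$. Taking $\sigma(h)$ small, we obtain for the trace norm of $K$, uniformly in $t$ and $R$,
\begin{equation}\label{eq:K}
\|K\|_{\mathrm{tr}}\le Ce^{c_0t^2/3}\Delta_L(u_t).
\end{equation}

Let $y=\delta$. We keep track of the dependence on $y$ for use in the next proof. Put
\[
J=\sup_{|s|<y}\|f'(\,\cdot+is)\|_{L_2},\qquad a=\sup_{|\im z|<y}|\im f(z)|.
\]
Both are finite by \eqref{eq:strip}; for $a$, apply the Cauchy--Schwarz inequality to the bound $|f(x+is)-f(x)|\le\int\min(1,y|\xi|)e^{y|\xi|}|\widehat f(\xi)|\,d\xi$. The Paley--Wiener theorem for $u_t'=itf'u_t$ gives $\int\xi^2e^{2y|\xi|}|\widehat{u_t}|^2d\xi\le4\pi t^2J^2e^{2a|t|}$. Since $(|\xi|-L)_+\le y^{-1}e^{2y(|\xi|-L)}$, it follows that
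\begin{equation}\label{eq:tail}
\Delta_L(u_t)\le\frac{t^2J^2}{yL^2}\,e^{2a|t|-2yL}.
\end{equation}

Set $t_1=\sqrt{3yL/c_0}$ and $T=e^{3yL}$. As $L\to\infty$,
\begin{equation}\label{eq:regime}
t_1=o(L),\qquad at_1=o(yL),\qquad J^2=O(L).
\end{equation}
By \eqref{eq:K}--\eqref{eq:regime}, $\|K\|_{\mathrm{tr}}\le1$ for $|t|\le t_1$ and large $L$. For these $t$, formula \eqref{eq:BO} and the inequality $|\det(1-K)-1|\le e^{\|K\|_{\mathrm{tr}}}-1$ yield
\[
\bigl|\varphi(t)-e^{-t^2/2}\bigr|\le Ce^{-t^2/3}\Delta_L(u_t)\le C\,\frac{J^2}{yL^2}\,e^{6a^2-2yL}\,t^2e^{-t^2/6}.
\]
For $|t|\ge t_1$, Proposition~\ref{prop:decay} gives $|\varphi(t)|+e^{-t^2/2}\le Ce^{-3yL}$. By \eqref{eq:Esseen},
\begin{equation}\label{eq:analytic}
d_f(R)\le C\,\frac{J^2}{yL^2}\,e^{6a^2-2yL}+CyL\,e^{-3yL}
\end{equation}
for large $R$. This proves the first assertion and shows that the upper limit is at most $-4\pi\delta_f$.

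Conversely, suppose that $d_f(R)\le e^{-2\delta L}$ for some $\delta>0$ and all large $R$. Let $Z$ be a standard Gaussian variable. For every $x_0>0$,
\[
\rho(R)=\int_0^\infty2x\bigl(\Prob(|Z|>x)-\Prob(|S|>x)\bigr)\,dx\le2x_0^2\,d_f(R)+4e^{-x_0^2/2}.
\]
With $x_0^2=4\delta L$ we obtain $\int_{|\xi|>L+1}|\widehat f|^2d\xi\le4\pi^2\rho(R)=O(Le^{-2\delta L})$. Thus \eqref{eq:strip} holds with any smaller exponent in place of $\delta$, and $\delta\le\delta_f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entire}]
Repeat the preceding argument with $y=(\log L)/(2b)$. Now $a,J\le Ce^{by}=C\sqrt L$, so \eqref{eq:regime} still holds. The bound \eqref{eq:analytic} gives $\log d_f(R)\le-b^{-1}L\log L+O(L)$.

For the lower bound fix $\eta\in(0,1)$. Below, $L$ is large and constants depend on $f$ and $\eta$. For $0<\lambda\le\sqrt L$,
\begin{align*}
e^{\lambda^2/2}-\E e^{-\lambda S}&=\int\lambda e^{\lambda x}\bigl(\Prob(Z>x)-\Prob(-S>x)\bigr)\,dx\\
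&\le d_f(R)^{1-\eta}\int\lambda e^{\lambda x}\,\Prob(Z>x)^\eta\,dx\le d_f(R)^{1-\eta}e^{CL}.
\end{align*}
By \eqref{eq:Laplace}, therefore,
\begin{equation}\label{eq:Gamma}
\min\bigl(1,\|\Gamma(\lambda)\|^2_{HS}\bigr)\le d_f(R)^{1-\eta}e^{CL},\qquad0\le\lambda\le\sqrt L .
\end{equation}

Put $w=\mathring f$, $b'=b/(1+\eta)$ and $m=\lceil(L+1)/b'\rceil$. The function $w$ is entire and lies in $L_2\cap L_\infty$ on the real line. Since $b$ belongs to the support of $\widehat w$, the function $e^{-ib'z}w(z)$ is unbounded in the lower half-plane. Choose $z_0=x_0-iy_0$, $y_0>0$, with $|w(z_0)|\ge2\|w\|_{L_\infty}e^{b'y_0}$. Write $w(z_0)^m$ as a Fourier integral over $[-bm,bm]$ and split it at $L+1$. The Cauchy--Schwarz inequality and \eqref{eq:HS} give
\[
|w(z_0)|^m\le C\sqrt m\,\Bigl(e^{b'y_0m}\|w\|_{L_\infty}^m+e^{by_0m}\|Q_+w^mQ_-\|_{HS}\Bigr).
\]
The first term is negligible compared with the left-hand side. Hence $\|Q_+w^mQ_-\|_{HS}\ge e^{-Cm}$. On the other hand, $\|Q_+w^jQ_-\|_{HS}\le\sigma(w^j)\le C^j$ for all $j$. As $m\asymp L$, the coefficients $\Gamma_j=(-\sqrt L)^jQ_+w^jQ_-/j!$ of the series $\Gamma(s\sqrt L)=\sum\Gamma_js^j$ satisfy
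\[
\|\Gamma_m\|_{HS}\ge e^{-Cm}L^{-m/2},\qquad\sum_{j>2m}\|\Gamma_j\|_{HS}\le e^{Cm}L^{-m}.
\]
The coefficients of a polynomial of degree at most $2m$ are bounded by $e^{Cm}$ times its maximum modulus on $[0,1]$. Apply this to the scalar product of $\sum_{j\le2m}\Gamma_js^j$ with $\Gamma_m$. We obtain $\|\Gamma(\lambda)\|_{HS}\ge e^{-Cm}L^{-m/2}$ for some $\lambda\in[0,\sqrt L]$. Now \eqref{eq:Gamma} gives
\[
(1-\eta)\log d_f(R)\ge-(1+\eta)\,b^{-1}L\log L-CL .
\]
Since $\eta$ is arbitrary and $L=2\pi R$, the theorem follows.
\end{proof}

For traces of random unitary matrices, super-exponential convergence was proved by K.~Johansson~\cite{Johansson} and refined by means of the Borodin--Okounkov formula in \cite{JohanssonLambert,CJL}. Theorem~\ref{thm:entire} is a counterpart of these results for the sine process. S.~Gorbunov estimated the speed of convergence for the Bessel process~\cite{Gorbunov-Bessel} and obtained the bound $c/\sqrt{\log R}$ for the sine-$\beta$ process with $\beta\le2$ and $f,f'\in L_2$~\cite{Gorbunov-beta}. For $\beta<2$ and the same functions, A.~Bufetov and S.~Gorbunov~\cite{BufetovGorbunov} proved the lower bound $c/(R\sqrt{\log R})$. They pass from exponential moments to the Kolmogorov--Smirnov distance, as we do in \eqref{eq:Gamma}. They also point out that for $\beta=2$ and holomorphic $f$ the exponential moments converge exponentially fast. Theorem~\ref{thm:strip} shows that the distribution functions do so as well.

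\end{document}
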